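\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[noadjust]{cite}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\DeclareMathOperator{\Succ}{Succ}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
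\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Converse Theorems and Complexity Limits for\\ Verifiable Data-Driven Control of Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far set-based guarantees in nonlinear data-driven control are from being necessary.
The system is a NARX model known only through a finite dataset and a Lipschitz bound in the maximum norm, and it may violate a specification at most $k$ times.
For first-order models of any dimension, we prove that if some controller, possibly one that learns online, avoids all violations under the bound $(3+2\sqrt2)L$, then an invariant-set certificate exists under the bound $L$.
This constant is optimal over all dimensions and specifications.
For $k$ violations the optimal factor is of order $2^k$, and against memoryless controllers it is at most $40$.
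For box specifications and a positive data tolerance, a certified controller that only replays recorded inputs is found in time polynomial in the data size, the dimension, and $k$, at a further factor of $13$.
For models of order $n\ge2$ and a positive tolerance, the converse holds with factor $O(n2^k+\sqrt{n2^kK})$, where $K-1$ is the ratio of the fill distance to the tolerance.
Already for $n=2$ and $k=0$, a factor equal to a small multiple of $\sqrt K$ is PSPACE-hard to achieve, and for noise-free data so is every constant factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

A data-driven controller carries a guarantee when it works for every system that the data leave possible.
For linear systems, the informativity framework characterizes the datasets that admit such a controller by finite tests \cite{vW20,vW23}, and necessity results are also known for nonlinear systems with given basis functions \cite{Mon24}.
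Necessity gives meaning to a failed test, since it shows that a better design method cannot replace additional data.

For nonparametric systems, the available tests are sufficient conditions.
They start from a pointwise error bound, obtained from a Lipschitz constant \cite{MN04} or a kernel norm.
The bound is then propagated through invariant or reachable sets \cite{KD23,Yang24}, libraries of recorded controls \cite{SM25}, or predictive control schemes \cite{Bold26,Liu26}.
Recently, Jang et al.~\cite{Jang26} gave a verifiable condition of this kind for output regulation of nonlinear autoregressive exogenous (NARX) systems.
Their controller selects a recorded transition and reproduces it through a learned inverse model, and their condition consists of inclusions between unions of balls around the data.
When it fails, they recommend collecting more data.
This raises the question of whether the failure says anything about the dataset, or only about the method.

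There are three reasons to suspect the method.
A one-step error bound lets the system change at every step, whereas the true system is a single function.
The controller ignores everything that it could learn online.
It is also tied to the recorded transitions.
Existing necessity results do not measure these losses.
They concern pointwise feasibility for a given certificate function \cite{Taylor20}, or they assume robustness to time-varying disturbances from the outset \cite{Ber72,Rat18}.
The theory of feedback capability \cite{XG00,ZLiu26} does treat arbitrary learning controllers, but for global boundedness with a known additive input, where a finite dataset plays no role.

In this paper, we bound the total loss for Lipschitz systems.
We measure it by the factor by which the assumed Lipschitz bound, and with it the allowed data misfit, must be enlarged before the sufficient condition becomes necessary.
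The controller must respect hard constraints and may miss a target set at most $k$ times.
\begin{itemize}
\item For first-order models, that is, for a measured state of any dimension, the factor is $3+2\sqrt2$ when $k=0$. It is at most $20\cdot2^k$ in general, and at most $40$ against memoryless controllers (Theorem~\ref{thm:converse}). Over all dimensions and specifications, the constant $3+2\sqrt2$ and the order $2^k$ are optimal (Theorem~\ref{thm:sharp}).
\item For first-order models, box specifications, and a positive data tolerance, a polynomial-time test is necessary and sufficient up to a further factor of $13$ (Theorem~\ref{thm:alg}). Its controller only replays recorded inputs.
\item For order $n\ge2$ and a positive tolerance, the factor is at most $9n2^k+3\sqrt{n2^kK}$, where $K-1$ is the ratio of the fill distance to the tolerance (Theorem~\ref{thm:converse}). For scalar second-order models with box specifications and $k=0$, order $\sqrt K$ is the computational threshold: a large multiple is achieved in time polynomial in the data size and $K$, and a small multiple is PSPACE-hard. For noise-free data, every constant factor is PSPACE-hard (Theorem~\ref{thm:hard}).
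\end{itemize}
Thus the passage from state feedback to output feedback made in \cite{Jang26} changes what can be verified.
For $k=0$ and a positive tolerance, a converse with a larger factor also holds among systems with a Lipschitz inverse model (Proposition~\ref{prop:inverse}).
We do not prove a converse under a kernel norm bound.

The main idea is to answer each input with the most dangerous output that is possible anywhere \emph{near} the current point.
The controller then cannot return to that neighborhood without a violation, so the answers are given at well-separated points and fit one Lipschitz function.
The ordinal ranks that measure danger are standard in infinite games \cite{Zie98}, and removing close returns from a pseudo-orbit is familiar from connecting lemmas \cite{Hay97}.
The recursion in our optimality proof resembles the one behind the constant $3/2+\sqrt2$ of \cite{XG00}.
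The hardness proof uses a game with hidden bits in the spirit of \cite{PY91}.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:sets} describes set-based certificates.
Section~\ref{sec:converse} proves the converse theorems, Section~\ref{sec:alg} turns them into finite tests, and Section~\ref{sec:lower} gives the lower bounds.
Section~\ref{sec:conclusion} closes with open problems.

\emph{Notation:}
The symbol $\|\cdot\|$ is the maximum norm, and $\calB(x,r)$ is the closed ball with center $x$ and radius $r$.
A box is a product of compact intervals.
Stacked vectors are written $[v_1;v_2]$, and $v_{[a,b]}:=[v(a);\cdots;v(b)]$.
In statements about running time, all numbers are rational and written in binary.

\section{Problem Formulation}\label{sec:prob}

Consider the NARX system of known order $n$,
\begin{equation}\label{eq:sys}
y(t+1)=f(z(t)),\qquad z(t):=w_{[t-n+1,t]},\qquad w(t):=[y(t);u(t)],
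\end{equation}
with $y(t)\in\bbR^p$ and $u(t)\in\bbR^m$.
We call $z(t)$ the \emph{regressor} and $w(t-j)$ its \emph{lag-$j$ block}.
The \emph{state} $\zeta(t)$ is defined by $z(t)=[\zeta(t);u(t)]$.
It evolves as $\zeta(t+1)=\sigma(z(t),y(t+1))$, where $\sigma(z,y^+)$ deletes the oldest block of $z$ and appends $y^+$.
For $n=1$ we have $\zeta=y$, and \eqref{eq:sys} is a general system with measured state.

We are given a nonempty dataset $\calD=\{(z_i,y_i^+)\}_{i=1}^N$ and a \emph{tolerance} $\nu\ge0$.
For $L>0$, the consistent systems are
\begin{equation*}
\Sigma_L:=\{f\mid f\text{ is $L$-Lipschitz and }\|f(z_i)-y_i^+\|\le L\nu\text{ for all }i\}.
\end{equation*}
Noise-free data correspond to $\nu=0$.
If the true system is $L$-Lipschitz with $L\ge1$ and the recorded outputs have errors at most $\bar v$, then it belongs to $\Sigma_L$ with $\nu=2\bar v$.

A \emph{specification} is a pair of arbitrary sets $\calS\subset\calX\subset\bbR^{p+m}$, the target and the hard constraint.
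For a regressor $z$ with lag-$0$ block $w$, let $\ell(z)$ be $0$ if $w\in\calS$, $1$ if $w\in\calX\setminus\calS$, and $\infty$ otherwise.
Given an initial state $\zeta_0$ and an integer $k\ge0$, the goal is
\begin{equation}\label{eq:goal}
\sum_{t=0}^\infty\ell(z(t))\le k.
\end{equation}

\begin{asm}\label{asm:basic}
The set $\Sigma_L$ is nonempty, and the blocks of $\zeta_0$ with lags $1,\dots,n-1$ belong to $\calX$.
\end{asm}

This assumption is in force throughout.
A \emph{controller} is any sequence of maps $u(t)=\pi_t(\zeta(0),\dots,\zeta(t))$.
No continuity or computability is required, so every deterministic adaptive scheme is included.
It is \emph{memoryless} if $u(t)=\pi(\zeta(t))$ for a fixed map $\pi$.

\begin{defn}\label{def:inf}
The dataset is \emph{$(L,k)$-informative} if there is one controller that achieves \eqref{eq:goal} from $\zeta_0$ for every $f\in\Sigma_L$.
\end{defn}

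We seek a condition that implies $(L,k)$-informativity and is implied by $(CL,k)$-informativity, with $C$ as small as possible.

\begin{rem}
For $\calS=\{[y;u]\mid\|y\|\le\delta\}$ and $\calX=\bbR^{p+m}$, the objective of \cite{Jang26} is $\|y(t)\|\le\delta$ for all $t\ge\kappa$.
It implies \eqref{eq:goal} with $k=\kappa$.
Conversely, \eqref{eq:goal} implies that objective for some finite $\kappa$, but it gives no bound on $\kappa$.
\end{rem}

\section{Error Bounds and Set-Based Certificates}\label{sec:sets}

\subsection{One-step error bounds}

Define
\begin{equation*}
d_i(z):=\|z-z_i\|+\nu,\qquad \rho(z):=\min_i d_i(z),\qquad
\calY_L(z):=\bigcap_{i=1}^N\calB(y_i^+,Ld_i(z)).
\end{equation*}
For $\nu>0$, let $K:=\sup_{z\in\calX^n}\rho(z)/\nu$.
Then $(K-1)\nu$ is the fill distance of the data in $\calX^n$.
The next lemma is a form of McShane's extension theorem \cite{McS34}.

\begin{lem}\label{lem:ext}
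Let $\Lambda\ge L$, and let finitely many pairs $(a_s,b_s)$ satisfy
\begin{equation}\label{eq:ext}
\|b_s-y_i^+\|\le\Lambda d_i(a_s),\qquad \|b_s-b_t\|\le\Lambda\|a_s-a_t\|\qquad\forall i,s,t.
\end{equation}
Then some $f\in\Sigma_\Lambda$ satisfies $f(a_s)=b_s$ for all $s$.
\end{lem}
\begin{proof}
It suffices to treat one output component.
Let $f(z)$ be the minimum of all the numbers $b_s+\Lambda\|z-a_s\|$ and $y_i^++\Lambda d_i(z)$.
This function is $\Lambda$-Lipschitz, $f(a_s)=b_s$ by \eqref{eq:ext}, and $f(z_i)\le y_i^++\Lambda\nu$.
The bound $f(z_i)\ge y_i^+-\Lambda\nu$ follows from \eqref{eq:ext} and from $|y_i^+-y_j^+|\le L(\|z_i-z_j\|+2\nu)$, which holds because $\Sigma_L\ne\emptyset$.
\end{proof}

In particular, $\calY_L(z)=\{f(z)\mid f\in\Sigma_L\}$ is the tightest possible one-step bound, as in \cite{MN04}.
It is nonempty and has diameter at most $2L\rho(z)$.

\subsection{The largest set-based certificate}

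Let $\Succ(z):=\{\sigma(z,y^+)\mid y^+\in\calY_L(z)\}$.
For sets of states $\calA$ and $\calA'$, let $\calR^-(\calA,\calA')$ consist of the states $\zeta$ for which some $z=[\zeta;u]$ satisfies
\begin{equation}\label{eq:pre}
\big(\ell(z)=0\text{ and }\Succ(z)\subset\calA\big)\quad\text{or}\quad\big(\ell(z)\le1\text{ and }\Succ(z)\subset\calA'\big).
\end{equation}
Put $\calW_L^{-1}:=\emptyset$, and let $\calW_L^j$ be the union of all sets $\calA$ with $\calA\subset\calR^-(\calA,\calW_L^{j-1})$.
Since $\calR^-$ is monotone in both arguments, $\calW_L^j$ is itself such a set, and $\calW_L^{j-1}\subset\calW_L^j$ by induction.
The set $\calW_L^0$ is the maximal robust controlled invariant set \cite{Ber72} for the bound $\calY_L$.

\begin{lem}\label{lem:suff}
If $\zeta_0\in\calW_L^k$, then a memoryless controller achieves \eqref{eq:goal} along every sequence with $y(t+1)\in\calY_L(z(t))$.
In particular, the dataset is $(L,k)$-informative.
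\end{lem}
\begin{proof}
Let $j(\zeta)$ be the least $j$ with $\zeta\in\calW_L^j$, and apply an input that satisfies \eqref{eq:pre} at this level.
Then $\ell(z(t))+j(\zeta(t+1))\le j(\zeta(t))$, and summation gives \eqref{eq:goal}.
\end{proof}

To prove a converse, we order the states by how dangerous they are.
Let $q(\zeta)$ be the number of indices $j\in\{0,\dots,k\}$ with $\zeta\in\calW_L^j$.

\begin{lem}\label{lem:rank}
There is a \emph{rank} $R(\zeta)=(q(\zeta),\alpha(\zeta))$, with $\alpha$ ordinal-valued and pairs ordered lexicographically, such that the following holds whenever $q(\zeta)\le k$ and $z=[\zeta;u]$.
\begin{enumerate}
\item[(a)] If $\ell(z)=0$, some $\zeta^+\in\Succ(z)$ has $R(\zeta^+)<R(\zeta)$.
\item[(b)] If $\ell(z)=1$, some $\zeta^+\in\Succ(z)$ has $q(\zeta^+)\le q(\zeta)+1$.
\end{enumerate}
\end{lem}
\begin{proof}
For each $j$, let $\calA^j_0$ be the whole state space, let $\calA^j_{\alpha+1}:=\calA^j_\alpha\cap\calR^-(\calA^j_\alpha,\calW_L^{j-1})$, and take intersections at limit ordinals.
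These sets decrease, contain $\calW_L^j$, and eventually equal it.
If $q(\zeta)=k+1$, put $\alpha(\zeta):=0$.
Otherwise $j:=k-q(\zeta)$ is the largest index $j\le k$ with $\zeta\notin\calW_L^j$.
Let $\alpha(\zeta)$ be the unique $\alpha$ with $\zeta\in\calA^j_\alpha\setminus\calA^j_{\alpha+1}$, so that $\zeta\notin\calR^-(\calA_\alpha^j,\calW_L^{j-1})$.

In case (a), some successor lies outside $\calA^j_\alpha$.
It has either a smaller $q$, or the same $q$ and a smaller $\alpha$.
In case (b), some successor lies outside $\calW_L^{j-1}$, so its $q$ is at most $k-j+1$.
\end{proof}

Ranks are well-ordered, so every nonempty set of states has a member of least rank.

\section{Converse Theorems}\label{sec:converse}

Throughout this section, we fix a controller and suppose that $\zeta_0\notin\calW_L^k$.
We first construct a finite trajectory that violates \eqref{eq:goal}, and then show that one time-invariant system generates it.

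\subsection{Construction of a violating trajectory}

Choose a radius function $r(\cdot)\ge0$ on regressors, which must be constant if $n\ge2$.
For a regressor $a$, let $\calN(a)$ be the set of regressors whose lag-$j$ block is within $(2j+1)r(a)$ of that of $a$, for $j=0,\dots,n-1$.
Among all $\hat z\in\calN(a)$ and $\hat y\in\calY_L(\hat z)$, fix a pair $(\hat z(a),\hat y(a))$ for which
$\hat\zeta(a):=\sigma(\hat z(a),\hat y(a))$ has least rank.

We generate a state $\zeta(t)$, which the controller observes, and an auxiliary state $\zeta'(t)$.
Both start at $\zeta_0$.
Step $t$ is as follows.
\begin{enumerate}
\item Obtain $u(t)$ from the controller. Put $z(t):=[\zeta(t);u(t)]$, $z'(t):=[\zeta'(t);u(t)]$, and $J_t:=\sum_{s\le t}\ell(z(s))$. If $J_t>k$, put $T:=t$ and stop.
\item Call a time $s<t$ \emph{close to $t$} if
\begin{equation}\label{eq:close}
\|z(t)-z(s)\|\le2^{-J_t-1}r(a_s).
\end{equation}
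If there is none, put $a_t:=z(t)$. Otherwise put $a_t:=a_{s^*}$, where $s^*$ minimizes $\|z(t)-z(s)\|$ among the close times.
\item Put $y(t+1):=\hat y(a_t)$, $\zeta(t+1):=\sigma(z(t),y(t+1))$, and $\zeta'(t+1):=\hat\zeta(a_t)$.
\end{enumerate}

\begin{lem}\label{lem:play}
The construction stops at a finite time $T$. For every $t<T$ and $s<t$,
\begin{enumerate}
\item[(i)] $J_s=J_t$ implies $\|z(t)-a_s\|>r(a_s)$;
\item[(ii)] if $s$ is close to $t$, then $J_s<J_t$;
\item[(iii)] $\|z(t)-a_t\|\le r(a_t)/2$.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on $t$, with $J_{-1}:=0$, and carry along four further statements:
\begin{enumerate}
\item[(A)] the lag-$j$ blocks of $z'(t)$ and $z(t)$ differ by at most $2jr$ (for $n=1$, this means $z'(t)=z(t)$);
\item[(B)] $q(\zeta'(t))\le J_{t-1}$;
\item[(C)] $\|z(t)-a_t\|\le(1/2-2^{-J_t-1})\,r(a_t)$;
\item[(D)] $\ell(z(t))=0$ implies $R(\zeta'(t+1))<R(\zeta'(t))$.
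\end{enumerate}
Statements (A) and (B) hold at $t=0$.
Suppose that they hold at $t$, that all statements hold before $t$, and that $J_t\le k$.
Let $R_t^*$ be the least rank in $\Succ(z'(t))$.
By (A), we have $\ell(z'(t))=\ell(z(t))$ and, for every regressor $a$,
\begin{equation}\label{eq:dom}
\|z(t)-a\|\le r(a)\ \Longrightarrow\ z'(t)\in\calN(a)\ \Longrightarrow\ R(\hat\zeta(a))\le R_t^*.
\end{equation}

If $J_s=J_t$, the costs at times $s+1,\dots,t$ vanish.
Lemma~\ref{lem:rank}(a) and (D) then give
\begin{equation*}
R_t^*<R(\zeta'(t))\le R(\zeta'(s+1))=R(\hat\zeta(a_s)),
\end{equation*}
so (i) follows from \eqref{eq:dom}.
If $s$ is close to $t$, then $\|z(t)-a_s\|\le r(a_s)$ by \eqref{eq:close} and (iii) at time $s$.
Hence (i) implies (ii).
Statement (C) is trivial if $a_t=z(t)$.
Otherwise it follows from \eqref{eq:close}, (C) at time $s^*$, and $J_{s^*}\le J_t-1$.
This proves (iii).

Now \eqref{eq:dom} with $a=a_t$ gives $R(\zeta'(t+1))\le R_t^*$.
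With Lemma~\ref{lem:rank}, this proves (D) at $t$ and (B) at $t+1$.
The lag-$0$ blocks of $z'(t+1)$ and $z(t+1)$ coincide.
Their lag-$(j+1)$ blocks are the lag-$j$ blocks of $\hat z(a_t)$ and $z(t)$, which differ by at most $(2j+1)r+r/2$.
This proves (A) at $t+1$.

If the construction never stopped, the costs would eventually vanish, and (D) would give an infinite decreasing sequence of ranks.
\end{proof}

The next lemma shows that each violation costs a factor of two in the Lipschitz constant.
Write $D_{st}:=\|z(s)-z(t)\|$.

\begin{lem}\label{lem:double}
Suppose that, for some $A_1,A_2\ge0$,
\begin{equation}\label{eq:coarse}
\|y(s+1)-y(t+1)\|\le L\big(A_1r(a_s)+A_2D_{st}\big)\qquad\forall s<t<T.
\end{equation}
Then $\|y(s+1)-y(t+1)\|\le2^{J_t}(2A_1+A_2)LD_{st}$ for all $s<t<T$.
\end{lem}
\begin{proof}
We use induction on $t$.
If $s$ is not close to $t$, then $r(a_s)<2^{J_t+1}D_{st}$, and \eqref{eq:coarse} suffices.
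If $s$ is close to $t$, then $y(t+1)=y(s^*+1)$ and $D_{ss^*}\le2D_{st}$.
By Lemma~\ref{lem:play}(ii), both $J_s$ and $J_{s^*}$ are at most $J_t-1$.
The claim is trivial if $s=s^*$, and otherwise follows from the induction hypothesis for the pair $s,s^*$.
\end{proof}

\subsection{Necessity of set-based certificates}

\begin{thm}\label{thm:converse}
Let the dataset, the specification, and the dimensions $p,m$ be arbitrary, subject to Assumption~\ref{asm:basic}.
In each of the following cases, $(CL,k)$-informativity implies $\zeta_0\in\calW_L^k$.
\begin{enumerate}
\item[(a)] $n=1$, $k=0$, and $C=3+2\sqrt2$.
\item[(b)] $n=1$ and $C=20\cdot2^k$.
\item[(c)] $n=1$, $C=40$, and the controller in Definition~\ref{def:inf} is memoryless.
\item[(d)] $n\ge2$, $\nu>0$, $K<\infty$, and $C=9n2^k+3\sqrt{n2^kK}$.
\end{enumerate}
\end{thm}
\begin{proof}
Suppose $\zeta_0\notin\calW_L^k$ and run the construction against the given controller.
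We verify \eqref{eq:ext} with $\Lambda=CL$ for the pairs $(z(t),y(t+1))$, $t<T$.
Lemma~\ref{lem:ext} then provides $f\in\Sigma_{CL}$ on which the controller reproduces the constructed trajectory, a contradiction.
We use throughout that, for every $i$,
\begin{equation}\label{eq:basic}
\|y(t+1)-y_i^+\|\le Ld_i(\hat z(a_t)),\qquad
\|y(s+1)-y(t+1)\|\le Ld_i(\hat z(a_s))+Ld_i(\hat z(a_t)).
\end{equation}

(a) Take $r=\sqrt2\rho$.
All $J_t$ with $t<T$ vanish, so Lemma~\ref{lem:play} gives $a_t=z(t)$ and $D_{st}>\sqrt2\rho(z(s))$ for $s<t$.
Since $\rho\le d_i$, we have $d_i(\hat z(a_t))\le(1+\sqrt2)d_i(z(t))$, which gives the first part of \eqref{eq:ext}.
Choosing $i$ with $d_i(z(s))=\rho(z(s))$ yields the second:
\begin{equation*}
\|y(s+1)-y(t+1)\|\le(1+\sqrt2)L\big(2\rho(z(s))+D_{st}\big)\le(1+\sqrt2)^2LD_{st}.
\end{equation*}

(b) Take $r=\rho$.
Lemma~\ref{lem:play}(iii) gives $d_i(a_t)\le d_i(z(t))+d_i(a_t)/2$, so
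\begin{equation*}
d_i(\hat z(a_t))\le2d_i(a_t)\le4d_i(z(t)).
\end{equation*}
This proves the first part of \eqref{eq:ext}.
If $d_i(a_s)=\rho(a_s)$, then $d_i(\hat z(a_s))\le2\rho(a_s)$ and $d_i(z(t))\le\frac32\rho(a_s)+D_{st}$.
Thus \eqref{eq:coarse} holds with $A_1=8$ and $A_2=4$, and Lemma~\ref{lem:double} applies.

(c) Take $r=\rho$ and replace the right-hand side of \eqref{eq:close} by $r(a_s)/2$.
In addition, stop after completing the first step $t^*$ that has a close time, if there is one.
Before that step $a_t=z(t)$, so (iii) of Lemma~\ref{lem:play} holds by construction.
The rest of that lemma and the estimates in (b) use only (iii), and remain valid.
The two cases in the proof of Lemma~\ref{lem:double} now give the Lipschitz ratio $20L$ for pairs that are not close, and $40L$ for the others.

Hence some $f\in\Sigma_{40L}$ generates the trajectory.
If the construction stopped because $J_t>k$, we are done.
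Otherwise $\zeta(t^*+1)=\zeta(s^*+1)$, and the memoryless closed loop repeats the steps $s^*+1,\dots,t^*$ forever.
Since $J_{s^*}<J_{t^*}$, its total cost is infinite.

(d) Take $r=\nu\sqrt{2^{k+1}K/n}$.
We have $\|\hat z(a_t)-z(t)\|\le2nr$, so
\begin{equation*}
d_i(\hat z(a_t))\le d_i(z(t))+2nr\le\big(1+2\sqrt{n2^{k+1}K}\big)d_i(z(t))\le Cd_i(z(t)).
\end{equation*}
For $s<T$, all blocks of $z(s)$ lie in $\calX$, so $\rho(z(s))\le K\nu$.
By \eqref{eq:basic}, the bound \eqref{eq:coarse} holds with $A_1=2K\nu/r+4n$ and $A_2=1$.
Finally, $2^k(2A_1+A_2)=2^k(8n+1)+2\sqrt{n2^{k+1}K}\le C$, and Lemma~\ref{lem:double} applies.
\end{proof}

\begin{rem}
Parts (a)--(c) use only the triangle inequality and Lemma~\ref{lem:ext}.
They therefore hold for any metric on the regressors, which covers H\"older classes.
For $\nu=0$ they also hold with Euclidean norms, where Lemma~\ref{lem:ext} is Kirszbraun's theorem \cite{Kir34}.
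\end{rem}

\subsection{Systems with an inverse model}

In \cite{Jang26}, the system also has a Lipschitz inverse model $c$, which satisfies $u=c([f(\zeta,u);\zeta])$.
The systems produced by Lemma~\ref{lem:ext} need not have one.
For $k=0$, however, a converse holds even if the controller knows exactly how the input acts.

\begin{prop}\label{prop:inverse}
Let $n\ge1$, $k=0$, $\calS=\calX=\calQ\times\calU$, $\nu>0$, $K<\infty$, and $f_0\in\Sigma_L$.
Suppose that one controller achieves \eqref{eq:goal} for all systems $f_0(\zeta,u)+\Delta(\zeta)$ in which $\Delta$ is $10nL$-Lipschitz and bounded by $5nKL\nu$.
Then $\zeta_0\in\calW_L^0$.
\end{prop}
\begin{proof}
Let $\calE$ be the largest set of states in which every $\zeta$ has an input $u\in\calU$ with $\calY_L([\zeta;u])\subset\calQ$ and $\Succ([\zeta;u])\subset\calE$.
The members of $\calE$ whose current output is in $\calQ$ belong to $\calW_L^0$.
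The hypothesis forces $y(0)\in\calQ$, so it suffices to rule out $\zeta_0\notin\calE$.
The elimination argument of Lemma~\ref{lem:rank} gives an ordinal rank $R'$ outside $\calE$ with the following property.
For every $\zeta\notin\calE$ and $u\in\calU$, some $y^+\in\calY_L([\zeta;u])$ either lies outside $\calQ$ or leads to a state outside $\calE$ of smaller rank.

Put $r:=K\nu$ and $\zeta'(0):=\zeta_0\notin\calE$.
At time $t$, let $\hat\zeta_t$ minimize $R'$ among the states outside $\calE$ whose lag-$j$ entries are within $(j+1)r$ of those of $\zeta(t)$.
If $u(t)\notin\calU$, stop.
Otherwise let $y(t+1)$ be the above $y^+$ for $\hat z_t:=[\hat\zeta_t;u(t)]$.
Stop if $y(t+1)\notin\calQ$, and otherwise put $\zeta'(t+1):=\sigma(\hat z_t,y(t+1))$.

By induction, the lag-$j$ entries of $\zeta'(t)$ and $\zeta(t)$ differ by at most $jr$, and
$R'(\zeta'(t+1))<R'(\hat\zeta_t)\le R'(\zeta'(t))$.
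So a violation occurs in finite time.
For $s<t$, the inequality $R'(\zeta'(t))<R'(\hat\zeta_s)$ and the choice of $\hat\zeta_s$ force $\|\zeta(t)-\zeta(s)\|>r$.
Moreover,
\begin{equation*}
\|y(t+1)-f_0(z(t))\|\le2L\rho(\hat z_t)+Lnr\le(2+3n)Lr\le5nLr.
\end{equation*}
Thus the assignment $\Delta(\zeta(t)):=y(t+1)-f_0(z(t))$ is $10nL$-Lipschitz.
Extending it componentwise and clipping at $\pm5nLr$ gives a system on which the controller fails.
\end{proof}

All systems in Proposition~\ref{prop:inverse} belong to $\Sigma_{11nKL}$.
If $f_0$ has an $L_c$-Lipschitz inverse model $c_0$, each of them has the inverse model $c_0([y^+-\Delta(\zeta);\zeta])$, with Lipschitz constant at most $(1+10nL)L_c$.

\section{Verifiable Conditions}\label{sec:alg}

The sets $\calW_L^j$ are defined by an infinite recursion, which we now replace by finite tests.
In this section, $\calX=\calP\times\calU$ and $\calS=\calQ\times\calU$, where $\calQ\subset\calP$ and $\calU$ are boxes.

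\subsection{Selection of recorded transitions}

Let $n=1$, write $z_i=[y_i;u_i]$, and assume $u_i\in\calU$ for all $i$.
Given index sets $\calI^j$ and radii $r_i^j\ge0$ for $j=0,\dots,k$, define $\calA^{-1}:=\emptyset$ and
\begin{equation*}
\calA^j:=\bigcup_{i\in\calI^j}\calB(y_i,r_i^j),\qquad \calV^j:=(\calA^j\cap\calQ)\cup(\calA^{j-1}\cap\calP).
\end{equation*}
We call this family an \emph{$M$-certificate} if
\begin{equation}\label{eq:cert}
\calB\big(y_i^+,M(r_i^j+\nu)\big)\subset\calV^j\qquad\forall j,\ \forall i\in\calI^j.
\end{equation}
Its controller finds the least $j$ with $y(t)\in\calA^j$, selects $i\in\calI^j$ with $y(t)\in\calB(y_i,r_i^j)$, and applies $u(t)=u_i$.
This is the reference selection principle of \cite{Jang26}, with the inverse model evaluated at the selected data point.

\begin{prop}\label{prop:balls}
(a) The controller of an $L$-certificate achieves \eqref{eq:goal} from every $\zeta_0\in\calV^k$, for every $f\in\Sigma_L$.
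(b) For every $M>0$, there is an $M$-certificate with $\calA^{j-1}\subset\calA^j$ and $\calW^j_{M+2L}\subset\calV^j$ for all $j$.
\end{prop}
\begin{proof}
(a) Let $j_t$ be the level selected at time $t$.
By \eqref{eq:cert}, $y(t+1)\in\calV^{j_t}$, so $\ell(z(t+1))+j_{t+1}\le j_t$.
Also $\ell(z(0))+j_0\le k$.
Summation gives \eqref{eq:goal}.

(b) Let $z=[y;u]$, $d_i(z)=\rho(z)$, and $f\in\Sigma_L$.
If $\|y^+-y_i^+\|\le M\rho(z)$, the triangle inequality through $y_i^+$ and $f(z)$ gives $\|y^+-y_l^+\|\le(M+2L)d_l(z)$ for every $l$.
Hence
\begin{equation}\label{eq:inner}
\calB\big(y_i^+,M(\|y-y_i\|+\nu)\big)\subset\calY_{M+2L}(z).
\end{equation}
Let $i\in\calI^j$ if $\calB(y_i^+,M(r+\nu))\subset\calW^j_{M+2L}$ for some $r\ge0$, and let $r_i^j$ be the supremum of these $r$.
It is finite because $\calW^j_{M+2L}\subset\calP$, and the sets $\calA^j$ are nested.
Applying \eqref{eq:inner} to an input that satisfies \eqref{eq:pre} shows that $\calW^j_{M+2L}\subset\calV^j$.
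Since $\calV^j$ is closed, \eqref{eq:cert} follows.
\end{proof}

Condition \eqref{eq:cert} asks whether a union of balls covers a box, and gridding the box takes time exponential in $p$.
A constant amount of slack removes this cost.
Call $\calB(y_i,r_i/5)$ the \emph{core} of $\calB(y_i,r_i)$.

\begin{lem}\label{lem:cover}
There is a polynomial-time procedure \textsc{Cover} that takes a box $E\subset\bbR^p$ and at most $N$ balls with radii at least $\nu>0$.
It accepts only if the balls cover $E$, and it accepts whenever their cores cover $E$.
\end{lem}
\begin{proof}
A \emph{cell} with corner $g\in E$ and side $s$ is the set $E\cap(g+[0,s)^p)$.
It is partitioned by its children, which have side $s/2$ and corners in the product set $E\cap(g+\{0,s/2\}^p)$.
Start with a single cell equal to $E$.

At side $s$, call a ball \emph{large} if its radius is at least $5s/4$.
For each current cell, enumerate the corners of its children one at a time.
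If a corner lies in no core, reject.
If it lies in the core of a large ball, that ball contains the whole cell, so end the enumeration and discard the cell.
If neither event occurs, pass the children to the next stage.
Accept when no cell remains.
Both asserted properties are immediate.

All child corners at one stage lie on a lattice of spacing $s/2$.
The core of a ball that is not large has diameter less than $s/2$, so it contains at most one of them.
Therefore each enumeration ends within $N+1$ corners, and at most $N$ cells pass to the next stage.
Once $s\le4\nu/5$, all balls are large and the procedure ends.
\end{proof}

We say that a pair $(i,j)$ with $i\in\calI^j$ \emph{passes} if, for $E:=\calB(y_i^+,L(r_i^j+\nu))$,
\begin{itemize}
\item $E\subset\calP$, and \textsc{Cover} accepts $E$ with the balls of $\calA^j$;
\item \textsc{Cover} accepts, with the balls of $\calA^{j-1}$, each of the at most $2p$ boxes that form the closure of $E\setminus\calQ$.
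\end{itemize}

\begin{algorithm}[ht]
\caption{Computation of a certificate for $n=1$}\label{alg:main}
\begin{algorithmic}[1]
\Require $\calD$, $L$, $\nu>0$, $k$, $\calP$, $\calQ$, $\zeta_0$
\State $\calI^j\gets\{1,\dots,N\}$ and $r_i^j\gets\max\{\nu,\diam(\calP)/L\}$ for all $i,j$
\While{some pair $(i,j)$ with $i\in\calI^j$ does not pass}
\State $r_i^j\gets r_i^j/2$, and remove $i$ from $\calI^j$ if now $r_i^j<\nu$
\EndWhile
\State Accept if and only if $\zeta_0\in\calV^k$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Let $n=1$ and $\nu>0$, with a box specification and $u_i\in\calU$ for all $i$.
Algorithm~\ref{alg:main} runs in time polynomial in $N$, $p$, $m$, $k$, and the length of the numbers.
If it accepts, its controller achieves \eqref{eq:goal} for every $f\in\Sigma_L$.
If it rejects, then
\begin{itemize}
\item for $k=0$, the dataset is not $(76L,0)$-informative;
\item for any $k$, the dataset is not $(260\cdot2^kL,k)$-informative, and no memoryless controller achieves \eqref{eq:goal} for all $f\in\Sigma_{520L}$.
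\end{itemize}
\end{thm}
\begin{proof}
Each radius is halved polynomially many times, so Lemma~\ref{lem:cover} gives the running time.
At termination all pairs pass, which implies \eqref{eq:cert} with $M=L$.
Proposition~\ref{prop:balls}(a) proves the claim on acceptance.

Use bars to denote the $11L$-certificate of Proposition~\ref{prop:balls}(b).
We claim that, throughout the run,
\begin{equation}\label{eq:inv}
i\in\bar\calI^j\ \Longrightarrow\ i\in\calI^j\ \text{ and }\ r_i^j\ge5(\bar r_i^j+\nu).
\end{equation}
This holds initially because $11L(\bar r_i^j+\nu)\le\diam(\calP)$.
It can only be destroyed by halving a radius with $i\in\bar\calI^j$ and $r_i^j<10(\bar r_i^j+\nu)$.
For such a pair,
\begin{equation*}
E\subset\calB\big(y_i^+,11L(\bar r_i^j+\nu)\big)\subset\bar\calV^j.
\end{equation*}
Hence $E\subset\calP\cap\bar\calA^j$, and the closure of $E\setminus\calQ$ lies in $\bar\calA^{j-1}$.
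By \eqref{eq:inv}, the current cores at each level cover the corresponding barred set.
The pair therefore passes, and its radius is not halved.

By \eqref{eq:inv}, the final set $\calV^k$ contains $\bar\calV^k\supset\calW_{13L}^k$.
Rejection thus implies $\zeta_0\notin\calW_{13L}^k$.
Apply Theorem~\ref{thm:converse}(a)--(c) with $13L$ in place of $L$.
\end{proof}

\subsection{Models of higher order}

For $n\ge2$, we combine Theorem~\ref{thm:converse}(d) with a standard finite abstraction \cite{RWR17}.

\begin{prop}\label{prop:grid}
Fix $n\ge2$, $p$, and $m$, and let $\nu>0$ with a box specification.
There is a test, running in time polynomial in $N$, $K$, $k$, and the length of the numbers, that accepts only $(L,k)$-informative datasets and accepts all $(4CL,k)$-informative ones, where $C=9n2^k+3\sqrt{n2^kK}$.
\end{prop}
\begin{proof}
Partition $\calP$ and $\calU$ by a grid of mesh $\nu$, with additional cuts at the faces of $\calQ$, so that $\ell$ is constant on each resulting cell of $\calX^n$.
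Since $N$ balls of radius $K\nu$ cover $\calX^n$, there are at most $N(2K+4)^{n(p+m)}$ such cells.
Choose a point $z^\circ$ in each.
Let the successors of that cell be the state cells of $\sigma(z^\circ,y^+)$ for $y^+\in\calY_{2L}(z^\circ)\cap\calP$, together with a losing state if $\calY_{2L}(z^\circ)\not\subset\calP$.
Solve the recursion of Section~\ref{sec:sets} on this finite system, and accept if the cell of $\zeta_0$ is winning at level $k$.

For $z$ in the cell of $z^\circ$, we have $d_i(z)\le2d_i(z^\circ)\le4d_i(z)$, so
$\calY_L(z)\subset\calY_{2L}(z^\circ)\subset\calY_{4L}(z)$.
Also, the cell of $\sigma(z,y^+)$ depends only on the cells of $z$ and $y^+$.
By induction on $j$, the winning cells at level $j$ therefore lie in $\calW_L^j$ and include every cell that meets $\calW_{4L}^j$.
Lemma~\ref{lem:suff} and Theorem~\ref{thm:converse}(d) finish the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

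\subsection{Optimality of the first-order factors}

\begin{thm}\label{thm:sharp}
Let $n=m=1$ and $\nu=0$.
\begin{enumerate}
\item[(a)] For every $1\le C<3+2\sqrt2$, there are $p$, $L$, $\zeta_0$, a specification, and a dataset that is $(CL,0)$-informative, although $\Sigma_L\neq\emptyset$ and $\zeta_0\notin\calW_L^0$.
\item[(b)] For $p=1$ and every $k\ge3$, there are $\zeta_0$, a specification, and a dataset that is $(2^{k-3},k)$-informative, although $\Sigma_1\ne\emptyset$ and $\zeta_0\notin\calW_1^j$ for every $j$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Choose $\lambda\in(1,2)$ with $G:=\lambda C<3+2\sqrt2$, so that $\epsilon:=1+2\sqrt G-G>0$.
Choose an integer $T$ with $\lambda^T>G^{2+G/\epsilon}$ and, for large enough $p$, distinct vectors $e_0,\dots,e_T\in\{-1,1\}^p$.
Put
\begin{equation*}
L:=\frac{\lambda-1}{2C^2\lambda^{T+1}},\qquad x_j:=L\lambda^{j-1}e_j,\qquad\calD:=\{(0,0)\},\qquad\zeta_0:=x_0.
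\end{equation*}
Let $\calS=\calX$ consist of the points $[x_j;\lambda^j]$ with $j<T$, and of all $[y;u]$ with $y\notin\{x_0,\dots,x_T\}$.
By the choice of $L$,
\begin{equation*}
\|[x_j;\lambda^j]\|=\lambda^j,\qquad\|[x_i;\lambda^i]-[x_j;\lambda^j]\|=|\lambda^i-\lambda^j|,\qquad\|x_i-x_j\|=\tfrac L\lambda(\lambda^i+\lambda^j)\quad(i\ne j).
\end{equation*}
Since $x_{j+1}\in\calY_L([x_j;\lambda^j])$ and no input is allowed at $x_T$, we have $x_0\notin\calW_L^0$.

Apply $u=\lambda^j$ at $x_j$ and $u=0$ elsewhere, and let $f\in\Sigma_{CL}$.
If the output leaves $\{x_0,\dots,x_T\}$, all later outputs have norm at most $(CL)^2\lambda^T<L/\lambda$, so it never returns.
A violation therefore requires a path from $x_0$ to $x_T$ inside this set.

Give $x_j$ the weight $\lambda^j$, and let $1=M_0<\dots<M_J=\lambda^T$ be the successive record weights on such a path.
Let $P_l\le M_l$ be the weight of the point visited just before the record $M_{l+1}$.
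Since $f(0)=0$ and $f$ is $CL$-Lipschitz,
\begin{equation*}
M_{l+1}\le GP_l,\qquad M_{l+1}+M_{l'+1}\le G|P_l-P_{l'}|\quad(l\ne l').
\end{equation*}
So the open intervals with centers $GP_l$ and half-lengths $M_{l+1}$ are disjoint subsets of $(0,\infty)$.
Put $S_l:=M_1+\dots+M_l$.
The rightmost center among the intervals $0,\dots,l$ is at least $2S_{l+1}-M_{l+1}$ and at most $GM_l$.
Hence
\begin{equation*}
S_{l+1}+S_l\le G(S_l-S_{l-1}),\qquad1\le l<J.
\end{equation*}
The ratios $\theta_l:=S_{l+1}/S_l>1$ thus satisfy $\theta_1\le G-1$ and
$\theta_l\le G-1-G/\theta_{l-1}\le\theta_{l-1}-\epsilon$, where we used $\theta+G/\theta\ge2\sqrt G$.
It follows that $J\le2+G/\epsilon$.
Then $\lambda^T=M_J\le G^J$ contradicts the choice of $T$.

(b) Put $\Lambda:=2^{k-3}$, $\epsilon:=1/(4\Lambda^2)$, and $\zeta_0:=4$.
The data are
\begin{equation*}
[4;-2]\mapsto-1,\qquad[4;2]\mapsto1,\qquad[y;20]\mapsto4,\qquad[y;-20]\mapsto0,
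\end{equation*}
where $y$ ranges over the multiples of $\epsilon$ with $|y|\le1+4\Lambda$.
They are $1$-Lipschitz.
Let
\begin{equation*}
\calS:=\{|y-4|\le1,\ |u|\le2\}\cup\{|y|\le\tfrac12,\ u=-20\},\qquad\calX:=\calS\cup\{u=20\}.
\end{equation*}
For $|u|\le2$, the set $\calY_1([4;u])$ contains $1$ or $-1$, and $\calY_1([y;20])$ always contains $4$.
At $y=\pm1$, the only allowed input is $u=20$, which costs $1$.
These outputs force an infinite cost, so $\zeta_0\notin\calW_1^j$ by Lemma~\ref{lem:suff}.

Now let $f\in\Sigma_\Lambda$ and $g(u):=f([4;u])$.
The controller keeps an interval, initially $[-2,2]$, at whose endpoints $g$ has opposite signs, and applies its midpoint $u$.
If the next output $y^+$ satisfies $|y^+|\le1/2$, it applies $-20$ forever, at no cost.
Otherwise it pays $1$ to apply $20$, which brings the output within $\Lambda\epsilon$ of $4$ because $|y^+|\le1+4\Lambda$.
Each trial thus has $|y^+-g(u)|\le\Lambda^2\epsilon=1/4$.
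A failed trial reveals the sign of $g(u)$ and halves the interval.
After $k$ failures, the next trial gives $|y^+|\le\Lambda2^{1-k}+1/4=1/2$ and succeeds.
\end{proof}

\subsection{Hardness for second-order models}

For $n\ge2$, two regressors can be so close that $f$ must treat them almost alike, while their difference survives in the lags and is read at the next step.
This lets the dataset encode a test of what the controller has learned.

\begin{thm}\label{thm:hard}
Let $n=2$, $p=m=1$, $k=0$, and $L=11$, with $\calS=\calX$ a box, and fix an integer $C\ge1$.
Among instances satisfying Assumption~\ref{asm:basic}, it is PSPACE-hard to distinguish those that are $(CL,0)$-informative from those that are not $(L,0)$-informative.
This holds for $\nu=0$, and also for $\nu>0$ with $K\le12000\,C^2$.
In both cases, there are $(CL,0)$-informative instances with $\zeta_0\notin\calW_L^0$.
\end{thm}
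\begin{proof}
\emph{Step 1: A game with hidden bits.}
Deciding the truth of a quantified Boolean formula in conjunctive normal form is PSPACE-complete \cite{SM73}.
We may assume that there is at least one clause and that each literal occurs at most twice.
To arrange the latter, replace the occurrences of each variable by new innermost existential variables, and link these and the original variable by a cycle of implications.

We build a directed graph on which a walker must move forever.
At a \emph{free} vertex, the walker chooses any out-neighbor.
A \emph{query} vertex $v$ refers to a hidden bit $b$ with a fixed value $\beta_b\in\{+1,-1\}$.
There the walker learns this value and must move to $v^+$ or $v^-$ accordingly.
\begin{itemize}
\item Each variable, in quantifier order, has an entry vertex. It is free if the variable is existential, and a query with its own bit if it is universal. Its two successors represent the two literals of the variable. Each is a query of a bit attached to that literal, and both of its successors equal the next entry vertex, or the first clause vertex after the last variable.
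\item Each clause has a free vertex. For each literal of the clause and each \emph{guess} in $\{+1,-1\}$, it leads to a new query of that literal's bit. A correct guess leads to the next clause vertex, and a wrong guess to a free vertex without out-neighbors. The last clause is followed by a free vertex with a self-loop.
\end{itemize}
Each bit has at most five query vertices.
The first part of a walk selects a truth assignment and reveals, among the bits of literals, exactly those of the true ones.

If the formula is true, the walker can ensure that every clause has a literal with a known bit, and so walks forever for every $\beta$.
If it is false, fix any strategy and choose the universal bits successively so that some clause is falsified.
The walker must then guess an unseen bit, and we set the first such bit against the guess.
So every strategy fails for some $\beta$.

\emph{Step 2: The dataset.}
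Give each free vertex its own dummy bit, and put
\begin{equation*}
\Lambda:=11C,\qquad H:=22\Lambda+3,\qquad h:=H+12,\qquad\mu:=1/(4\Lambda).
\end{equation*}
Choose an integer $B\ge2\Lambda(h+1)$ of polynomial size and integers $c_b$, one for each bit, such that the intervals $[c_b-h,c_b+h]$ are disjoint subsets of $[-7B,-6B]$.
Identify the vertices of bit $b$ with distinct numbers in $\{c_b+5i\mid i=-2,\dots,2\}$.
Distinct vertices are then at least $5$ apart.
Let $\calX:=[-8B,2]\times[-8B,0]$, write $z=[y_-;u_-;y;u]$, and put $\zeta_0:=[0;0;v_0]$, where $v_0$ is the first entry vertex.

Let $\calG$ be the set of triples $[v;a;v']$ with $|a+3B|\le B$ such that
\begin{itemize}
\item $v$ is free and $v'$ is an out-neighbor of $v$; or
\item $v$ is a query, $v'=v^+$, and $a+3B\ge-22\Lambda$; or
\item $v$ is a query, $v'=v^-$, and $a+3B\le22\Lambda$.
\end{itemize}
On $\calX^2$, define
\begin{equation*}
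f_0(z):=\begin{cases}
-3B,&y\le-5B,\\
\min\{3,\dist([y_-;y;u],\calG)\},&-4B\le y\le-2B,\\
u_-,&y\ge-B.
\end{cases}
\end{equation*}
In the two gaps, use convex combinations of the adjacent formulas with weights affine in $y$.
The formulas are $1$-Lipschitz and differ by at most $9B$, and the gaps have length $B$.
Hence $f_0$ is $10$-Lipschitz, and we extend it by projection onto $\calX^2$.

The dataset consists of the pairs $(z,f_0(z))$ with $z\in\mu\bbZ^4\cap\calX^2$ and $|y-c_b|\ge h$ for all $b$.
It is computable in polynomial time.
Take $\nu=0$ or $\nu=\mu$.
On $\calX^2$ we have $\rho\le h+\mu$, and $\rho\le2\mu$ where $y\ge-5B$.
For $\nu=\mu$, this gives $K\le1+4\Lambda h\le12000\,C^2$.
Since $|f-f_0|\le2\Lambda\rho$ for $f\in\Sigma_\Lambda$, every such $f$ satisfies, on $\calX^2$,
\begin{equation}\label{eq:err}
|f-f_0|\le B,\qquad\text{and}\qquad|f-f_0|\le1\ \text{ where }y\ge-5B.
\end{equation}

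\emph{Step 3: True formulas.}
Let $f\in\Sigma_\Lambda$.
The controller follows a winning walk $v_0,v_1,\dots$ by applying
\begin{equation*}
u(3j)=0,\qquad u(3j+1)=v_{j+1},\qquad u(3j+2)=0.
\end{equation*}
If a bit is first visited at $v_j$, the controller declares it to be $+1$ when $y(3j+1)\ge-3B$, and $-1$ otherwise.
We show by induction that $|y(3j)-v_j|\le1$ and $y(3j-1)\in[-1,2]$.

Given this at step $j$, \eqref{eq:err} yields $|y(3j+1)+3B|\le B$.
The regressors $z(3j)$ at two visits to the same bit differ by at most $22$, so the outputs $y(3j+1)$ differ by at most $22\Lambda$.
The move dictated by the declared value therefore satisfies $[v_j;y(3j+1);v_{j+1}]\in\calG$, as does any move from a free vertex.
Now \eqref{eq:err} gives $y(3j+2)\in[-1,2]$, and then $|y(3j+3)-v_{j+1}|\le1$.
No violation occurs, so the dataset is $(CL,0)$-informative.

\emph{Step 4: False formulas.}
Let $\psi(x):=\max\{0,\min\{H,h-|x|\}\}$, which equals $H$ for $|x|\le12$.
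The systems
\begin{equation*}
f_\beta(z):=f_0(z)+\sum_b\beta_b\,\psi(y-c_b)
\end{equation*}
are $11$-Lipschitz and fit the data exactly.
Suppose that one controller avoids violations on all of them.

Assume that $|y(3j)-v_j|\le2$ for a vertex $v_j$ with bit $b$.
Then $y(3j+1)=-3B+\beta_bH$.
The constraint $y(3j+2)\le2$ forces $[y(3j);y(3j+1);u(3j+1)]$ to be within $2$ of some $[v;a;v']\in\calG$.
Here $v=v_j$, since distinct vertices are at least $5$ apart.
Since $H-2>22\Lambda$, the move to $v_{j+1}:=v'$ is allowed under $\beta$.
Finally, $y(3j+3)=u(3j+1)$ is within $2$ of $v_{j+1}$.

The observed outputs depend on $\beta$ only through the bits already visited.
With the dummy bits fixed, the controller thus defines a strategy that walks forever for every $\beta$.
This is impossible for a false formula, so the dataset is not $(L,0)$-informative.

For the last assertion, take a true formula.
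A sequence with $y(t+1)\in\calY_L(z(t))$ may use a different $f_\beta$ at each step, and can thereby contradict the first guess.
The argument of Step~4 and Lemma~\ref{lem:suff} give $\zeta_0\notin\calW_L^0$.
\end{proof}

\begin{rem}
After a shift of the output, the specification in Theorem~\ref{thm:hard} is $|y(t)|\le\delta$ with bounded inputs.
On such instances with $K\le12000\,C^2$, Proposition~\ref{prop:grid} achieves the factor $2000\,C$ in polynomial time, whereas the factor $C$ is PSPACE-hard.
For noise-free second-order data, unless NP equals PSPACE, no sufficient condition with witnesses of polynomial size that are checkable in polynomial time is necessary up to any constant factor.
These statements concern the class $\Sigma_L$; the systems used in the reduction do not have inverse models.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have shown that, for Lipschitz systems with measured state, set-based certificates are necessary for avoiding all violations up to the optimal factor $3+2\sqrt2$, even against controllers that learn online.
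With $k$ permitted violations, the optimal factor is of order $2^k$.
For box specifications and a positive tolerance, selecting recorded transitions loses only a further constant and can be certified in polynomial time.
For second-order input/output models, the achievable factor is of order $\sqrt K$, and substantially improving it is PSPACE-hard.
Converse theorems under a kernel norm bound, and converse theorems that preserve a prescribed settling time, remain open.

\end{document}
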